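\documentclass[12pt]{article}
\usepackage{mathrsfs,amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}

\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\cM}{c_{\mathsf M}}
\newcommand{\Pp}{\mathcal P_{\mathsf{pred}}}
\newcommand{\Pe}{\mathcal P_{\mathsf{est}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_2}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\title{When does capacity help? Minimax limits of functional online
learning under covariate dependent noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guo, Guo and Shi showed that a capacity condition speeds up stochastic
gradient descent for the functional linear model. Their proofs treat the
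noise as independent of the covariate. We determine how much of the gain
survives when the noise is only uncorrelated with the covariate and has
$q\in[2,4]$ moments. Under their regularity, capacity and moment conditions,
and for every kernel with eigenvalues of order $i^{-b}$, we find the minimax
risks of prediction and estimation up to constant factors. For smooth slopes,
the capacity condition improves the rates if and only if
$q>4(b+1)/(b+2)$. This threshold is $3$ for the Brownian kernel and $10/3$
for cubic splines, and a fractional power of a logarithm appears at it. With
finite variance alone, no estimator improves on their prediction rate
$T^{-2r/(2r+1)}$ for $r\ge1/2$, and none attains their capacity dependent
estimation rate. Except for very rough slopes, one pass of gradient descent
with clipped responses is optimal. We also find the best exponents of the
unmodified online algorithm.
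\end{abstract}

\section{Introduction}

This paper is about the functional linear model
\begin{gather}\label{model}
Y=\ip{\beta^*}{X}+\varepsilon .
\end{gather}
The random function $X$ and the unknown slope $\beta^*$ belong to
$L^2(\mathcal T)$, where $\mathcal T$ is a unit cube, and $Y$ is real. As in
Guo, Guo and Shi \cite{GGS}, we take $\bE X=0$ and $\|X\|_2=1$ almost surely,
with a continuous covariance function $C$. The noise has finite variance, and
its relation to the covariate is restricted only by
\begin{gather}\label{orth}
\bE\varepsilon=0,\qquad \bE[\varepsilon X]=0 .
\end{gather}
Thus $\ip{\beta^*}{\cdot}$ is the best linear predictor of $Y$. The noise
level may vary with the curve, and $\varepsilon$ may contain a nonlinear part
of the regression function.

Fix a continuous reproducing kernel $K$ on $\mathcal T$, scaled so that
$K(u,u)\le1$, with Hilbert space $(\mathcal H_K,\|\cdot\|_K)$. Let $L_K$ and
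$L_C$ be the integral operators of $K$ and $C$. Let $k_1\ge k_2\ge\cdots$ be
the positive eigenvalues of $L_K$, with continuous orthonormal eigenfunctions
$e_i$. Then $k_1\le1$. We assume throughout that
\begin{gather}\label{decay}
k_i\asymp i^{-b}\quad\text{for some }b>1 .
\end{gather}
On $[0,1]$ the Brownian kernel $\min\{u,v\}$ has $b=2$, and the second-order
Sobolev kernel behind cubic smoothing splines has $b=4$.

An estimator $\hat\beta$ is built from independent copies $(x_t,y_t)$,
$t\le T$, of $(X,Y)$. Its \emph{estimation error} is
$\|\hat\beta-\beta^*\|_K^2$. Its \emph{prediction error} is the excess mean
squared error of $\ip{\hat\beta}{\cdot}$, which by \eqref{orth} equals
\[
\cE(\hat\beta)=\|L_C^{1/2}(\hat\beta-\beta^*)\|_2^2 .
\]
For $0<M\le\infty$ let $[y]_M$ be the point of $[-M,M]$ nearest to $y$. We
consider the iteration
\begin{gather}\label{sgd}
\hat\beta_1=0,\qquad
\hat\beta_{t+1}=\hat\beta_t-\eta_t\bigl(\ip{\hat\beta_t}{x_t}-[y_t]_M\bigr)L_Kx_t,
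\end{gather}
with deterministic step-sizes $\eta_t\in(0,1]$. For $M=\infty$ it is the
method of \cite{CTFG,GGS}, which we call the \emph{plain algorithm}. There are
two settings.
\begin{itemize}
\item In the \emph{online} setting, one infinite sequence of step-sizes must
serve every $T$.
\item In the \emph{finite-horizon} setting, the step-sizes may depend on $T$.
\end{itemize}

For regularity $r$ and capacity index $s<1$, the finite-horizon rates of
\cite{GGS} are $T^{-2r/(2r+1)}$ for prediction and $T^{-2r/(2r+1+s)}$ for
estimation. The model there asks for centered noise of finite variance, and the
proofs use these two properties conditionally on $X$, as is natural for
independent noise. Against the classical benchmarks for independent noise, the
first rate looks improvable and the second looks optimal.

We ask how far these results can be pushed, in their rates and in their noise
assumption. With finite variance and \eqref{orth} alone, the first rate turns
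out to be minimax for $r\ge1/2$, and the second is out of reach of every
estimator. Four moments restore the classical rates. In between there is a
threshold, set by the kernel, below which the capacity condition is of no use
for smooth slopes.

Section \ref{sec:main} states the results and Section \ref{sec:disc} relates
them to earlier work. Section \ref{sec:dec} decomposes the error. Sections
\ref{sec:up} and \ref{sec:low} prove the upper and lower bounds.

\section{Main Results}\label{sec:main}

Put $\mathscr L_K=L_C^{1/2}L_KL_C^{1/2}$ and
$\mathscr L_C=L_K^{1/2}L_CL_K^{1/2}$. Fix $r>0$, $0<s\le1$, $2\le q\le4$,
$Q\ge2$ and $\cM\ge7$. The first four assumptions are those of \cite{GGS},
with the same numbers and with uniform constants.

\begin{assumption}[Regularity for prediction]\label{a1}
$L_C^{1/2}\beta^*=\mathscr L_K^rg^*$ with $\|g^*\|_2\le1$.
\end{assumption}
\begin{assumption}[Capacity]\label{a2}
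$\Tr(\mathscr L_K^s)\le Q$.
\end{assumption}
\begin{assumption}[Covariate moments]\label{a3}
$\bE\ip Xf^4\le\cM(\bE\ip Xf^2)^2$ for all $f\in L^2(\mathcal T)$.
\end{assumption}
\begin{assumption}[Regularity for estimation]\label{a4}
$\beta^*=L_K^{1/2}\mathscr L_C^rg^\dag$ with $\|g^\dag\|_2\le1$.
\end{assumption}
\begin{assumption}[Noise]\label{a5}
Condition \eqref{orth} holds and $\bE|\varepsilon|^q\le1$.
\end{assumption}

Other bounds on $g^*$, $g^\dag$ and the noise change only constants, as one
sees by rescaling $Y$. Let $\Pp$ be the class of laws in Model \eqref{model}
satisfying Assumptions \ref{a1}, \ref{a2}, \ref{a3} and \ref{a5}. Define $\Pe$
in the same way with Assumption \ref{a4} in place of Assumption \ref{a1}.
Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on
$K,r,s,q,Q,\cM$.

Set $\rho=2r$ for $\Pp$ and $\rho=2r+1$ for $\Pe$, and write
\[
\delta=\frac4q-1,\quad s_0=\min\Bigl\{s,\frac1{b+1}\Bigr\},\quad
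\mu=\frac{\rho}{2-\delta},\quad u_0=\frac{(1-\mu)_+}{b+1},\quad
q_K=\frac{4(b+1)}{b+2}.
\]
Note that $q=q_K$ means $(b+1)\delta=1$. The role of $s$ is taken over by the
\emph{effective capacity}
\begin{align}
\bar s&=\max_{0\le u\le s_0}\bigl[u+\delta\min\{\mu,\,1-(b+1)u\}\bigr]
\label{sbar}\\
&=\begin{cases}
\min\{s_0,u_0\}+\delta\min\{\mu,1\},&q\le q_K,\\
s_0+\delta\min\{\mu,\,1-(b+1)s_0\},&q\ge q_K.
\end{cases}\nonumber
\end{align}
We call the slopes \emph{smooth} if $\mu\ge1$, that is, if $\rho\ge3-4/q$.
Then $\bar s$ reduces to
\begin{gather}\label{stilde}
\tilde s=\begin{cases}
\delta,&q\le q_K,\\
\delta+s_0\bigl(1-(b+1)\delta\bigr),&q\ge q_K.
\end{cases}
\end{gather}
In general $s_0\le\bar s\le\tilde s\le1$. The maximum in \eqref{sbar} is
attained on a whole interval exactly when $q=q_K$ and $u_0<s_0$. We call this
case \emph{critical} and put, for $x\ge1$,
\[
\ell(x)=(\log(ex))^{1-2/q}\ \text{ in the critical case},\qquad
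\ell(x)=1\ \text{ otherwise}.
\]
The \emph{clipped algorithm} is \eqref{sgd} with
\begin{gather}\label{tune}
\lambda=\lambda(T)=\Bigl(\frac{\ell(T)}T\Bigr)^{\frac1{\rho+\bar s}},\qquad
M=\lambda^{-2\mu/q},\qquad
\eta_t\equiv\frac{\eta_0}{\lambda T},\qquad \eta_0=\frac1{4\cM}.
\end{gather}
Its \emph{tail average} is the mean of $\hat\beta_{t+1}$ over $T/2<t\le T$.

The \emph{best exponent} of the plain algorithm on a class is the supremum of
those $\gamma\ge0$ for which some choice of step-sizes makes the expected error
of $\hat\beta_{T+1}$ of order $O(T^{-\gamma})$ uniformly on the class. The
step-sizes need not be constant or monotone.

\subsection{Limits for the Prediction Error}

\begin{thm}\label{thm1}
For all $T\ge1$, with the infimum taken over all estimators,
\[
\inf_{\hat\beta}\sup_{P\in\Pp}\bE\,\cE(\hat\beta)
\asymp\Bigl(\frac{\ell(T)}T\Bigr)^{\frac{2r}{2r+\bar s}} .
\]
If $2r+\bar s\ge1$, the tail average of the clipped algorithm attains this
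rate. The last iterate of the plain algorithm with
$\eta_t\equiv\eta_0T^{-2r/(2r+1)}$ has expected error $O(T^{-2r/(2r+1)})$ on
$\Pp$, and this is the minimax rate if and only if $q=2$ and $r\ge1/2$.
\end{thm}

So the rate of \cite[Theorem 2]{GGS} needs no independence. Under finite
variance, and for $r\ge1/2$, the absence of $s$ from its exponent cannot be
remedied by any method. More generally, for smooth slopes the minimax rate
depends on $s$ if and only if $q>q_K$. For example, with the Brownian kernel,
smooth slopes and $s\le1/3$,
\[
\bar s=\frac4q-1+4s\Bigl(1-\frac3q\Bigr)_+,
\]
and $\ell(T)\asymp(\log (eT))^{1/3}$ at $q=3$.

The same threshold decides whether capacity postpones the saturation described
in \cite[Theorem 1]{GGS}.

\begin{thm}\label{thm2}
In the online setting, the best exponent of the plain algorithm on $\Pp$ is
$\nu/(\nu+1)$, where $\nu=\min\{2r,2-\tilde s\}$. It is the same on the subclass
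in which $\varepsilon$ is symmetric conditionally on $X$.
\end{thm}

\subsection{Limits for the Estimation Error}

\begin{thm}\label{thm3}
For all $T\ge1$,
\[
\inf_{\hat\beta}\sup_{P\in\Pe}\bE\|\hat\beta-\beta^*\|_K^2
\asymp\Bigl(\frac{\ell(T)}T\Bigr)^{\frac{2r}{2r+1+\bar s}} .
\]
Both the last iterate and the tail average of the clipped algorithm attain this
rate.
\end{thm}

If $s<1/(b+1)$, then $\bar s>s$ for every $q<4$. Hence the rate of
\cite[Theorem 4]{GGS} extends to noise with four moments and no further,
whatever the estimator. For $q=2$ the minimax rate is $T^{-r/(r+1)}$ for every
$s$.

\begin{thm}\label{thm4}
The best exponent of the plain algorithm on $\Pe$ is $\nu/(\nu+1+\tilde s)$,
where $\nu=2r$ in the finite-horizon setting and $\nu=\min\{2r,1-\tilde s\}$ in
the online setting. For $q=2$ and any online step-sizes, the worst-case expected
error stays bounded away from zero. These statements also hold on the subclass
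in which $\varepsilon$ is symmetric conditionally on $X$.
\end{thm}

For $2<q<q_K$ and $r<1-2/q$ we have $\bar s<\tilde s$. In this range clipping
gains a power of $T$ over every tuning of the plain algorithm.

\section{Comparisons and Discussions}\label{sec:disc}

Minimax rates under regularity and capacity conditions are classical when the
conditional noise variance is bounded. See \cite{CDV,BM} for kernel regression
and \cite{CY,GSS} for functional linear regression. Shi and Yang \cite{SY} prove
lower bounds under a trace condition of the type of Assumption \ref{a2}, and
extend the analysis of \cite{GGS} to operators and to nonlinear targets.
Dieuleveut and Bach \cite{DB} allow dependent noise provided the covariance of
the gradient noise is dominated by a multiple of the covariance of the
features. Assumption \ref{a3} and the Cauchy--Schwarz inequality give this
domination for $q=4$, so the endpoint $q=4$ of our theorems is expected. The new
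range is $q<4$.

Several recent results on heavy tails \cite{MMMG,LN,TLSJ} bound moments of the
noise conditionally on the covariate. Han and Wellner \cite{HW} show that least
squares can be arbitrarily slow when the errors depend on the covariates. Lower
bounds without a moment comparison such as Assumption \ref{a3} appear in
\cite{Shamir,MVZ}, and Bakshi and Prasad \cite{BP} separate dependent from
independent noise under adversarial contamination. We know of no earlier minimax
rates for the classes above with $q<4$, and of no earlier moment threshold of the
kind given by $q_K$.

Several of our tools are borrowed. The error decomposition follows \cite{GGS}.
The quantity $V_M$ in Section \ref{sec:up} is a version of the noise-weighted
effective dimension of \cite{MOBR}. Clipping and tail averaging are standard;
see \cite{FWZ} and \cite{MNR}. Hiding the signal in rare large observations is
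the usual device for heavy-tailed mean estimation, and the term $\mu$ in
\eqref{sbar} is the counterpart of the rate in \cite{CTBJ}. We use Assouad's
method, and pass to a single distribution as in \cite[Chapter 3]{GKKW}. The new
ingredients are the leverage bound of Lemma \ref{lem:lev} and the construction
that matches it.

\begin{remark}
Here is an informal account of the threshold. Suppose that $d$ directions carry
total variance $a$. Assumption \ref{a3} allows a curve to put all of its energy
on them with probability $a^2$, and on such curves the noise may have size
$a^{-2/q}$. Learning these directions then costs $da^{-\delta}/T$ rather than
$d/T$. By \eqref{decay}, they can supply $d$ eigenvalues of $\mathscr L_K$ of
size $\lambda$ only if $a\gtrsim\lambda d^{b+1}$. The largest cost is therefore
\[
\lambda^{-\delta}d^{\,1-(b+1)\delta}/T .
\]
The capacity condition only caps $d$ at $\lambda^{-s}$. This helps if the
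exponent of $d$ is positive, which means $q>q_K$. For $q<q_K$ a single direction
is worst, and for $q=q_K$ all dyadic values of $d$ contribute equally.
\end{remark}

The hardest covariance in this account changes with $T$. The obstruction
nevertheless persists for one fixed distribution. Observe that the rates in
Theorems \ref{thm1} and \ref{thm3} both equal $\lambda(T)^{2r}$.

\begin{thm}\label{thm5}
Consider either class with its error. Suppose that $\rho\ge1$ and
$\sup_i\|e_i\|_\infty<\infty$, and let $A_T\to\infty$. There is a law of $X$
with the following property. For every sequence of estimators, some distribution
in the class with this covariate law satisfies
\[
\limsup_{T\to\infty}A_T\,\lambda(T)^{-2r}\,
\bE[\text{error at sample size }T]=\infty .
\]
\end{thm}

The condition on the eigenfunctions holds for the Brownian kernel and for
periodic Sobolev kernels.

\begin{remark}
The minimax lower bounds hold even if the law of $X$ is known. They concern
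estimators of the linear functional, and they use laws for which $\bE[Y\mid X]$
is nonlinear. For conditionally centered noise we claim lower bounds only for the
plain algorithm. For $r<1/2$ the class $\Pp$ has no uniform bound on
$\|\beta^*\|_2$, and we do not treat the smaller class with such a bound. The
tuning \eqref{tune} uses the parameters of the class.
\end{remark}

\section{Error Decomposition}\label{sec:dec}

For a real random variable write $|\xi|_p=(\bE|\xi|^p)^{1/p}$. Put
\[
Z=L_K^{1/2}X,\quad z_t=L_K^{1/2}x_t,\quad L=\mathscr L_C=\bE[Z\otimes Z],\quad
B=L_C^{1/2}L_K^{1/2},\quad f^*=L_C^{1/2}\beta^*,
\]
and $Y_M=[Y]_M$. Then $\|Z\|_2\le1$, $B^*B=L$, $BB^*=\mathscr L_K$, and
\eqref{orth} gives $\bE[YZ]=B^*f^*$. In both classes $\|f^*\|_2\le1$, so
$|Y|_q\le1+\cM^{1/4}$. For $w\in L^2(\mathcal T)$ we have
$\cE(L_K^{1/2}w)=\|Bw-f^*\|_2^2$ and $\|L_K^{1/2}w\|_K\le\|w\|_2$.

We need three consequences of Assumption \ref{a3}. For a bounded $A\succeq0$,
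the form $\ip X{AX}$ is a sum of squares of linear functionals. Minkowski's
inequality therefore gives, as in \cite[Lemma 9]{GGS},
\begin{gather}\label{quad}
\bigl|\ip X{AX}\bigr|_2\le\sqrt{\cM}\;\bE\ip X{AX}.
\end{gather}
By H\"older's inequality,
$|\ip{\bE[\xi Z]}f|\le\cM^{1/4}|\xi|_{4/3}\|L^{1/2}f\|_2$. So for bounded $\psi$,
\begin{gather}\label{dual}
\|\psi(L)\bE[\xi Z]\|_2\le\cM^{1/4}|\xi|_{4/3}\sup_{0\le x\le1}\sqrt x\,|\psi(x)| .
\end{gather}
Finally, \eqref{quad} and the Cauchy--Schwarz inequality give, for fixed $w$ and
bounded $A$,
\begin{gather}\label{mult}
\bE\bigl[(Y_M-\ip wZ)^2\|AZ\|_2^2\bigr]
\le2\,\bE\bigl[(Y_M^2+\cM\|L^{1/2}w\|_2^2)\|AZ\|_2^2\bigr].
\end{gather}

The iterates are $\hat\beta_t=L_K^{1/2}w_t$, where $w_1=0$ and
$w_{t+1}=w_t+\eta_t([y_t]_M-\ip{w_t}{z_t})z_t$. Let $D_t$ be
$([y_t]_M-\ip{w_t}{z_t})z_t$ minus its conditional mean given the past. For
$0\le x\le1$ put
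\[
S_t=\sum_{k=1}^t\eta_k,\qquad \Pi_k^t(x)=\prod_{j=k}^t(1-\eta_jx),\qquad
G_t(x)=\sum_{k=1}^t\eta_k\Pi_{k+1}^t(x).
\]
Telescoping gives $xG_t(x)=1-\Pi_1^t(x)$. Hence
\begin{gather}\label{filter}
G_t(x)\le\min\{S_t,1/x\},\qquad
\sum_{k=1}^t\eta_k^2\Pi_{k+1}^t(x)^2\le G_t(x)\max_{k\le t}\eta_k .
\end{gather}
Since $w_{t+1}=(I-\eta_tL)w_t+\eta_t\bE[Y_MZ]+\eta_tD_t$, we obtain
\begin{gather}\label{dec}
w_{t+1}=G_t(L)B^*f^*+G_t(L)\Delta_M+\sum_{k=1}^t\eta_k\Pi_{k+1}^t(L)D_k,
\qquad \Delta_M=\bE[(Y_M-Y)Z].
\end{gather}
The $D_k$ are martingale differences, so the terms of the last sum are
orthogonal in mean square. Also $\Delta_\infty=0$.

\begin{prop}\label{prop:dec}
The following hold on each class, for the error belonging to that class.
\begin{itemize}
\item[(a)] The error of $L_K^{1/2}G_t(L)B^*f^*$ is $\lesssim(1+S_t)^{-2r}$.
\item[(b)] If $M=\lambda^{-2\mu/q}$, then
$\|\psi(L)\Delta_M\|_2^2\lesssim\lambda^\rho\sup_{0\le x\le1}x\psi(x)^2$.
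\item[(c)] If all $\eta_t\le\eta_0$, then
$\bE\|AD_k\|_2^2\lesssim\bE[(1+Y_M^2)\|AZ\|_2^2]$ for all bounded $A$, all $k$,
and all $M\le\infty$.
\end{itemize}
\end{prop}

\begin{proof}
(a) Under Assumption \ref{a1},
$BG_t(L)B^*f^*-f^*=-\Pi_1^t(\mathscr L_K)\mathscr L_K^rg^*$. Under Assumption
\ref{a4}, $G_t(L)B^*f^*-L^rg^\dag=-\Pi_1^t(L)L^rg^\dag$. In either case the
error is at most $\sup_{0\le x\le1}x^{2r}e^{-2xS_t}\lesssim(1+S_t)^{-2r}$.

(b) We have $\bE|Y_M-Y|^{4/3}\le M^{4/3-q}\bE|Y|^q$. Thus
$|Y_M-Y|_{4/3}^2\lesssim M^{2-3q/2}=\lambda^{\mu(2-\delta)}=\lambda^\rho$, and
\eqref{dual} applies.

(c) Let $U_t=\max_{k\le t}\bE\|L^{1/2}w_k\|_2^2$. Conditioning on the past in
\eqref{mult} gives
\[
\bE\|AD_k\|_2^2\le2\,\bE[(Y_M^2+\cM U_t)\|AZ\|_2^2]\qquad(k\le t).
\]
It remains to bound $U_t$. By \eqref{dual} and \eqref{filter},
$\|L^{1/2}G_t(L)\bE[Y_MZ]\|_2^2\le\sqrt{\cM}\,\bE Y^2$. Apply the last display
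with $A=L^{1/2}\Pi_{k+1}^t(L)$, and sum using \eqref{filter} and $\|Z\|_2\le1$.
This gives
\[
\bE\|L^{1/2}w_{t+1}\|_2^2\le\sqrt{\cM}\,\bE Y^2+2\eta_0(\bE Y^2+\cM U_t)
\le C_0+U_t/2
\]
with $C_0\lesssim1$. As $U_1=0$, induction gives $U_t\le2C_0$.
\end{proof}

\section{Bounding the Errors from Above}\label{sec:up}

\subsection{The Leverage of a Curve}

For $0<\lambda\le1$ define the leverage and its noise-weighted mean by
\[
H_\lambda=\ip Z{(L+\lambda I)^{-1}Z}\le1/\lambda,\qquad
V_M(\lambda)=\bE[(1+Y_M^2)H_\lambda].
\]
The mean $\bE H_\lambda$ is the usual effective dimension. With dependent noise
the upper tail of $H_\lambda$ matters as well, and this tail is controlled by the
kernel.

\begin{lem}\label{lem:lev}
We have $|H_\lambda|_2\lesssim\lambda^{-s_0}$ and, for every $x>0$,
\[
|(H_\lambda-x)_+|_2\lesssim\min\{(\lambda x)^{-1/b},\lambda^{-s_0}\}.
\]
\end{lem}

\begin{proof}
Write $H_\lambda=\ip X{WX}$ with $W=L_K^{1/2}(L+\lambda I)^{-1}L_K^{1/2}$. Then
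\[
W\preceq L_K/\lambda,\qquad
L_C^{1/2}WL_C^{1/2}=\mathscr L_K(\mathscr L_K+\lambda I)^{-1}\preceq I .
\]
Let $W_x$ be the part of $W$ belonging to eigenvalues larger than $x$. By the
first inequality and the min-max principle,
\[
\operatorname{rank}W_x\le\#\{i:k_i>\lambda x\}\lesssim(\lambda x)^{-1/b}.
\]
By the second, $0\preceq L_C^{1/2}W_xL_C^{1/2}\preceq I$. Its trace
$\bE\ip X{W_xX}$ is therefore at most $\operatorname{rank}W_x$. Since
$W\preceq W_x+xI$ and $\|X\|_2=1$, we have $(H_\lambda-x)_+\le\ip X{W_xX}$. Now
\eqref{quad} gives $|(H_\lambda-x)_+|_2\lesssim(\lambda x)^{-1/b}$.

Taking $x=\lambda^{-1/(b+1)}$ shows $|H_\lambda|_2\lesssim\lambda^{-1/(b+1)}$.
Moreover $\bE H_\lambda\le Q\lambda^{-s}$, because
$y/(y+\lambda)\le(y/\lambda)^s$. So \eqref{quad} also gives
$|H_\lambda|_2\lesssim\lambda^{-s}$.
\end{proof}

\begin{lem}\label{lem:V}
For $0<\lambda\le1$ and $M=\lambda^{-2\mu/q}$,
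\[
V_M(\lambda)\lesssim\lambda^{-\bar s}\ell(1/\lambda),\qquad
V_\infty(\lambda)\lesssim\lambda^{-\tilde s}(\log(e/\lambda))^{1-2/q}.
\]
\end{lem}

\begin{proof}
Write $H=H_\lambda$. Since $\bE H\lesssim\lambda^{-s_0}\le\lambda^{-\bar s}$,
only $\bE[Y_M^2H]$ needs attention. Note that
\[
|Y_M^2|_2\le(M^{4-q}\bE|Y|^q)^{1/2}\lesssim\lambda^{-\delta\mu}.
\]
If $u_0\ge s_0$ or $q=4$, then $\bar s=s_0+\delta\mu$, and the Cauchy--Schwarz
inequality suffices.

Assume now that $u_0<s_0$ and $q<4$. Then $\bar s=\max_{[u_0,s_0]}F$, where
\begin{gather}\label{F}
F(u)=u+\delta(1-(b+1)u).
\end{gather}
Split $H$ at $x_0=\lambda^{bu_0-1}$. If $u_0=0$, then $(H-x_0)_+=0$. If $u_0>0$,
then $\mu=1-(b+1)u_0$, and Lemma \ref{lem:lev} gives
\[
\bE[Y_M^2(H-x_0)_+]\lesssim\lambda^{-\delta\mu-u_0}=\lambda^{-F(u_0)}.
\]
For the other part, let $p=q/(q-2)\in(2,\infty]$. H\"older's inequality gives
\[
\bE[Y^2\min\{H,x_0\}]\lesssim|\min\{H,x_0\}|_p .
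\]
For $q=2$ the right side is at most $x_0=\lambda^{-F(u_0)}$. For $q>2$, Lemma
\ref{lem:lev} at $x/2$ and Chebyshev's inequality give
\[
\bP(H>x)\lesssim x^{-2}\min\{(\lambda x)^{-2/b},\lambda^{-2s_0}\}.
\]
Use the second entry of the minimum below $x_1=\lambda^{bs_0-1}$ and the first
above it. Since $p-2=p\delta$, the substitution $x=\lambda^{bu-1}$ turns
$x^{p-2}(\lambda x)^{-2/b}$ into $\lambda^{-pF(u)}$. Hence
\[
|\min\{H,x_0\}|_p^p=p\int_0^{x_0}x^{p-1}\bP(H>x)\,dx
\lesssim\lambda^{-pF(s_0)}+\log\frac1\lambda\int_{u_0}^{s_0}\lambda^{-pF(u)}du .
\]
If $q\ne q_K$, the affine function $F$ has nonzero slope, and the right side is
$\lesssim\lambda^{-p\bar s}$. If $q=q_K$, it is
$\lesssim\lambda^{-p\bar s}\log(e/\lambda)$. As $1/p=1-2/q$, the first claim
follows.

For the second claim, use the Cauchy--Schwarz inequality when $q=4$. When $q<4$,
repeat the argument with $0$ in place of $u_0$. It then makes no use of clipping,
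and $\max_{[0,s_0]}F=\tilde s$.
\end{proof}

\subsection{Analysis in the Finite-horizon and Online Settings}

\begin{proof}[Proof of the upper bounds in Theorems \ref{thm1} and \ref{thm3}]
Take $\lambda$ and $M$ from \eqref{tune}. The required bound is $\lambda^{2r}$,
and Lemma \ref{lem:V} gives
\begin{gather}\label{balance}
V_M(\lambda)/T\lesssim\lambda^\rho .
\end{gather}
Put $\|w\|_\lambda^2=\ip w{(L+\lambda I)w}$. This dominates both $\|Bw\|_2^2$
and $\lambda\|w\|_2^2$. So a term $w$ with
$\bE\|w\|_\lambda^2\lesssim\lambda^\rho$ contributes $O(\lambda^{2r})$ to the
error in either problem.

\emph{The clipped algorithm.} Suppose $\rho+\bar s\ge1$, as is always the case
for estimation. Then $\lambda T\ge1$, so the step-size $\eta$ is at most
$\eta_0$. By \eqref{filter}, $G_t(x)\le2/(x+\lambda)$ for $t\le T$. Let
$T/2<t\le T$. By Proposition \ref{prop:dec}(a) and (b), the first term of
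\eqref{dec} has error $O(\lambda^{2r})$, and
$\|G_t(L)\Delta_M\|_\lambda^2\lesssim\lambda^\rho$. Both bounds pass to the tail
average by convexity.

The tail average of the third term is
$\lceil T/2\rceil^{-1}\sum_{k\le T}\Psi_k(L)D_k$, where
\[
0\le\Psi_k(x)=\sum_{t\ge k,\ T/2<t\le T}\eta(1-\eta x)^{t-k}\le G_T(x)
\le\frac2{x+\lambda}.
\]
By orthogonality, Proposition \ref{prop:dec}(c) and \eqref{balance}, its expected
squared $\|\cdot\|_\lambda$ norm is $\lesssim V_M(\lambda)/T\lesssim\lambda^\rho$.
For the last iterate, \eqref{filter} and Proposition \ref{prop:dec}(c) bound the
expected squared $\|\cdot\|_2$ norm of the third term by a multiple of
$\eta V_M(\lambda)\lesssim\lambda^{\rho-1}$. This is the bound needed for
estimation.

\emph{The plain algorithm.} Let $M=\infty$ and $\eta_t\equiv\eta\le\eta_0$. By
\eqref{filter} and Proposition \ref{prop:dec}(a) and (c),
\[
\bE\,\cE(\hat\beta_{T+1})\lesssim(\eta T)^{-2r}+\eta\,\bE[1+Y^2].
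\]
The stated step-size gives $T^{-2r/(2r+1)}$. By \eqref{sbar}, $\bar s=1$ exactly
when $q=2$ and $r\ge1/2$.

\emph{Rough slopes.} It remains to treat prediction when $2r+\bar s<1$. Here we
use ridge regression. Put $\hat L=T^{-1}\sum_tz_t\otimes z_t$,
$\hat\beta=L_K^{1/2}\hat w$, and
\[
\hat w=(\hat L+\lambda I)^{-1}\frac1T\sum_t[y_t]_Mz_t,\qquad
w^\circ=(L+\lambda I)^{-1}\bE[Y_MZ].
\]
Since $r<1/2$, Proposition \ref{prop:dec}(b) gives
\[
\|Bw^\circ-f^*\|_2\le\|\lambda(\mathscr L_K+\lambda I)^{-1}f^*\|_2
+\|L^{1/2}(L+\lambda I)^{-1}\Delta_M\|_2\lesssim\lambda^r .
\]
In particular $\|L^{1/2}w^\circ\|_2\lesssim1$. Next,
$\hat w-w^\circ=(\hat L+\lambda I)^{-1}\Xi$, where
\[
\Xi=\frac1T\sum_t\bigl\{([y_t]_M-\ip{w^\circ}{z_t})z_t-\lambda w^\circ\bigr\}
\]
is an average of independent centered terms. On the event
$\hat L+\lambda I\succeq\frac12(L+\lambda I)$ we have
$\|\hat w-w^\circ\|_\lambda\le2\|(L+\lambda I)^{-1/2}\Xi\|_2$. By \eqref{mult}
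and \eqref{balance}, the right side has mean square $O(\lambda^\rho)$.

By Lemma \ref{lem:iso} in the Appendix, the probability of the complementary
event decays faster than every power of $T$. Indeed, the parameter $x$ of that
lemma satisfies $x\gtrsim T\lambda^{s_0}\ge\lambda^{-\rho}$. Comparing the ridge
objective at $\hat w$ and at $0$ gives $\lambda\|\hat w\|_2^2\le M^2$. So the
error is always at most $2+2M^2/\lambda$, which grows polynomially in $T$, and
the complementary event contributes $O(\lambda^{2r})$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{thm2} and \ref{thm4}]
Let $s'=1$ if $q=2$, and take any $s'\in(\tilde s,1)$ otherwise. Then
$V_\infty(\lambda)\lesssim\lambda^{-s'}$. Put $\iota=1$ for prediction and
$\iota=0$ for estimation. For $\lambda=1/(1+S_t-S_k)$ we have
$x^\iota\Pi_{k+1}^t(x)^2\lesssim\lambda^{1+\iota}/(x+\lambda)$ on $[0,1]$. So if
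all $\eta_k\le\eta_0$, Proposition \ref{prop:dec} bounds the expected error of
$\hat\beta_{t+1}$ by a multiple of
\begin{gather}\label{general}
(1+S_t)^{-2r}+\sum_{k=1}^t\frac{\eta_k^2}{(1+S_t-S_k)^p},\qquad p=1+\iota-s'.
\end{gather}
For $\eta_k=\eta_0k^{-\theta}$ with $0<\theta<1$, we have
$S_t\asymp t^{1-\theta}$. By \cite[Lemma 12]{GGS}, the sum in \eqref{general} is
\[
\lesssim\log(t+1)\times\begin{cases}
t^{-\theta},&p\ge1,\ \theta\le p/(p+1),\\
t^{1-2\theta-p(1-\theta)},&0<p\le1,\ \theta\le1/2 .
\end{cases}
\]
Let $\nu'=\min\{2r,p\}$. For prediction, $\theta=\nu'/(\nu'+1)$ gives the
exponent $\nu'/(\nu'+1)$. For estimation with $q>2$,
$\theta=(\nu'+s')/(\nu'+1+s')$ gives the exponent $\nu'/(\nu'+1+s')$. For
estimation with $q=2$, square summable step-sizes keep \eqref{general} bounded.

In the finite-horizon setting take $\lambda=T^{-1/(2r+1+s')}$ and
$\eta=\eta_0/(\lambda T)$. As in the previous proof, the estimation error is
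$\lesssim\lambda^{2r}+\eta V_\infty(\lambda)\lesssim\lambda^{2r}$. Letting
$s'\downarrow\tilde s$ when $q>2$ finishes the proof.
\end{proof}

\section{Bounding the Errors from Below}\label{sec:low}

\subsection{A Family of Distributions}

A \emph{block} is a finite set $I_j\subset\{2,3,\ldots\}$ of size $d_j$,
together with numbers $a_j,m_j,h_j>0$ such that $d_jh_j^2\le1$. Take finitely or
countably many disjoint blocks with $\sum_ja_j\le1/4$, and signs
$\omega=(\omega_i)$ indexed by their union. Unless indicated otherwise, sums over
$i$ run over this union.

Let $\xi_1,\xi_2,\ldots$ be independent symmetric signs, and put
$\Phi_j=d_j^{-1/2}\sum_{i\in I_j}\xi_ie_i$. Define a law $P_\omega$ by choosing
one of the following alternatives, independently of $\xi$.
\begin{itemize}
\item With probability $a_j^2$, set $X=\Phi_j$ and $Y=m_ja_j^{-2/q}\zeta$, where
$\zeta$ is a sign with conditional mean
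$\frac12\sin\bigl(h_j\sum_{i\in I_j}\omega_i\xi_i\bigr)$ given $\xi$.
\item With the remaining probability $p_0\ge15/16$, set $Y=0$ and
\[
X=\Bigl(1-\sum_ja_j\Bigr)^{1/2}\xi_1e_1+\sum_j\sqrt{a_j}\,\Phi_j .
\]
\end{itemize}
The law of $X$ does not depend on $\omega$. We have $\|X\|_2=1$, $\bE X=0$ and
$\bE Y=0$. The operator $L_C$ is diagonal in $(e_i)$, with eigenvalues
\begin{gather}\label{ci}
c_i=\frac{p_0a_j+a_j^2}{d_j}\in\Bigl[\frac{a_j}{2d_j},\frac{2a_j}{d_j}\Bigr]
\qquad(i\in I_j).
\end{gather}
The corresponding eigenvalues of $\mathscr L_K=\mathscr L_C$ are $k_ic_i$.

In alternative $j$ we have
$\bE[\zeta\xi_i]=\frac12\omega_i\sin(h_j)\cos^{d_j-1}(h_j)$ for $i\in I_j$. Since
$d_jh_j^2\le1$, its absolute value lies in $[h_j/8,h_j/2]$. Put
$\beta_i=\bE[Y\ip X{e_i}]/c_i$. Then $\beta_i$ has sign $\omega_i$, its size does
not depend on $\omega$, and
\begin{gather}\label{energy}
c_i\beta_i^2\asymp m_j^2a_j^{2-\delta}h_j^2\qquad(i\in I_j),
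\end{gather}
with absolute constants.

\begin{lem}\label{lem:member}
Suppose that
\begin{gather}\label{budget}
4\sum_ja_j\le1,\quad\sum_j(3m_j)^q\le1,\quad\sum_i(k_ic_i)^s\le1,\quad
\sum_i(k_ic_i)^{-\rho}c_i\beta_i^2\le1 .
\end{gather}
Suppose also that there are finitely many blocks, or that $\rho\ge1$ and
$\sup_i\|e_i\|_\infty<\infty$. Then every $P_\omega$ belongs to the class under
consideration, with slope $\beta^*=\sum_i\beta_ie_i$.
\end{lem}

\begin{proof}
With finitely many blocks, $C$ is continuous and $\beta^*\in\mathcal H_K$. In
the other case the series for $C$ converges uniformly, since $\Tr L_C=1$, and
the last condition in \eqref{budget} gives $\sum_i\beta_i^2/k_i\le1$.

The last sum in \eqref{budget} equals $\|g^*\|_2^2$ when $\rho=2r$, and
$\|g^\dag\|_2^2$ when $\rho=2r+1$. The direction $e_1$ adds at most $1$ to the
third sum, so Assumption \ref{a2} holds.

Given $f$, let $v_j=\bE\ip{\Phi_j}f^2$ and
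$v=(1-\sum_ja_j)\ip{e_1}f^2+\sum_ja_jv_j$. The fourth moment of a weighted sum
of independent signs is at most three times its squared variance. Hence
\[
\bE\ip Xf^4\le3v^2+3\sum_ja_j^2v_j^2\le6v^2,\qquad
\bE\ip Xf^2\ge\tfrac{15}{16}v .
\]
So Assumption \ref{a3} holds with constant $7$.

Finally, $\varepsilon=Y-\ip{\beta^*}X$ satisfies \eqref{orth} by the choice of
$\beta_i$. In particular $|\ip{\beta^*}X|_2\le|Y|_2$. Since $2\le q\le4$,
\[
|\varepsilon|_q\le(1+7^{1/4})|Y|_q\le3\Bigl(\sum_jm_j^q\Bigr)^{1/q}\le1 .
\qedhere
\]
\end{proof}

For an estimator $\hat\beta$, let $\hat\omega_i$ be the sign of
$\ip{\hat\beta}{e_i}$, with ties broken arbitrarily. Then
\begin{gather}\label{hamming}
\cE(\hat\beta)\ge\sum_ic_i\beta_i^2\,\mathbf 1_{\{\hat\omega_i\ne\omega_i\}},
\qquad
\|\hat\beta-\beta^*\|_K^2\ge\sum_i\frac{c_i\beta_i^2}{k_ic_i}\,
\mathbf 1_{\{\hat\omega_i\ne\omega_i\}} .
\end{gather}

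\begin{lem}\label{lem:test}
Let the $\omega_i$ be independent symmetric signs, and let $\hat\beta$ use $T$
observations from $P_\omega$. If $4Ta_j^2h_j^2\le1$, then
$\bP(\hat\omega_i\ne\omega_i)\ge1/4$ for every $i\in I_j$.
\end{lem}

\begin{proof}
Flipping $\omega_i$ changes only the conditional mean of $\zeta$ in alternative
$j$. The two means $y,y'$ lie in $[-1/2,1/2]$ and differ by at most $h_j$. The
$\chi^2$ divergence between the two conditional laws is
$(y-y')^2/(1-y'^2)\le4h_j^2/3$. So the Kullback--Leibler divergence between the
two samples is at most $4Ta_j^2h_j^2/3\le1/3$. By Pinsker's inequality their
total variation distance is at most $1/2$. The two error probabilities therefore
sum to at least $1/2$. Average over the other signs.
\end{proof}

\subsection{Analysis of Arbitrary Estimators}

\begin{lem}\label{lem:blocks}
Fix an integer $N\ge0$ and $0<\epsilon\le1$. There is $c_*=c_*(N,\epsilon)>0$
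such that, for all large $T$, finitely many disjoint blocks can be chosen in
$\{N+2,N+3,\ldots\}$ with the following properties. They contribute at most
$\epsilon$ to each left side in \eqref{budget}, and with $\lambda=\lambda(T)$
they satisfy
\[
4Ta_j^2h_j^2\le1,\qquad k_ic_i\le\lambda/2,\qquad
\sum_ic_i\beta_i^2\ge c_*\lambda^\rho .
\]
These properties persist when further blocks are added, as long as
$\sum_ja_j\le1/4$.
\end{lem}

\begin{proof}
Constants in this proof may depend on $N$, but not on the parameters
$\tau,m\in(0,1]$ chosen at the end. For a maximizer $u$ in \eqref{sbar}, put
$\alpha=\min\{\mu,1-(b+1)u\}\ge0$, so that $\bar s=u+\delta\alpha$. Associate
with $u$ the block
\begin{gather}\label{block}
\begin{gathered}
d=\lceil\lambda^{-u}\rceil,\qquad
n=\lceil\lambda^{-(1-\alpha-u)/b}\rceil,\qquad
I=\{N+n+1,\ldots,N+n+d\},\\
a=\tau\lambda^\alpha,\qquad h^2=\frac{\lambda^{-2\alpha}}{4T}.
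\end{gathered}
\end{gather}
Since $1-\alpha-u\ge bu$, we have $n\ge d$. So \eqref{decay} and \eqref{ci} give
\begin{gather}\label{eig}
k_ic_i\asymp n^{-b}a/d\asymp\tau\lambda\qquad(i\in I).
\end{gather}
Also $4Ta^2h^2=\tau^2\le1$. Since $1/T\le\lambda^{\rho+\bar s}$ and
$\alpha\le\mu$,
\[
dh^2\le\lambda^{\rho+\bar s-u-2\alpha}=\lambda^{\rho-(2-\delta)\alpha}\le1 .
\]

Outside the critical case, use $J=1$ such block. In the critical case every
$u\in[u_0,s_0]$ is a maximizer, with $\alpha=1-(b+1)u$. Use all those $u$ for
which $\lambda^{-u}=2^j$ for some integer $j$. Then $d_j=n_j=2^j$, so the blocks
are disjoint, and $a_j=\tau\lambda2^{j(b+1)}$. Their number is $J\asymp\log T$
for large $T$. In both cases
\[
\sum_ja_j\le2\tau,\qquad\sum_jd_j\le2\lambda^{-s_0},\qquad
J^{1-2/q}\asymp\ell(T).
\]
Set $m_j=mJ^{-1/q}$. By \eqref{energy},
\[
\sum_ic_i\beta_i^2\asymp m^2\tau^{2-\delta}J^{1-2/q}\,\frac{\lambda^{-\bar s}}T
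\asymp m^2\tau^{2-\delta}\lambda^\rho .
\]
The four contributions to \eqref{budget} are thus at most $8\tau$, $(3m)^q$,
$O(\tau^s)$ and $O(m^2\tau^{2-\delta-\rho})$. First choose $\tau$ so small that
the first and third are at most $\epsilon$ and $k_ic_i\le\lambda/2$. Then choose
$m$ for the other two. Additional blocks affect only $p_0$, and \eqref{ci} and
\eqref{energy} are uniform in $p_0$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems \ref{thm1} and \ref{thm3}]
Apply Lemma \ref{lem:blocks} with $N=0$ and $\epsilon=1$. By Lemma
\ref{lem:member}, every $P_\omega$ is in the class. Average \eqref{hamming} over
$\omega$ and use Lemma \ref{lem:test}. The average prediction error is at least
$c_*\lambda^\rho/4$, and the average estimation error is at least
$c_*\lambda^{\rho-1}/4$. For the relevant value of $\rho$, each bound is
$c_*\lambda^{2r}/4$. This proves the claims for large $T$. They extend to all $T$
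because the minimax risk is non-increasing in $T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm5}]
Choose blocks in stages $l=1,2,\ldots$. At stage $l$ let $N$ be the largest index
used so far, with $N=0$ initially. Apply Lemma \ref{lem:blocks} with
$\epsilon=2^{-l}$, at a sample size $T_l>T_{l-1}$ so large that
$c_*(N,2^{-l})A_{T_l}\ge l$. The blocks of all stages together satisfy
\eqref{budget}. They define one law of $X$, and every $P_\omega$ is in the class.

Given the estimators, let $\pi_l(\omega)\in[0,1]$ be the weighted average of the
probabilities of $\{\hat\omega_i\ne\omega_i\}$ under $P_\omega$ at sample size
$T_l$. The average runs over the indices of stage $l$, with weights proportional
to $c_i\beta_i^2$. By \eqref{hamming},
\[
A_{T_l}\lambda(T_l)^{-2r}\,\bE[\text{error at sample size }T_l]\ge l\,\pi_l(\omega).
\]
By Lemma \ref{lem:test}, each $\pi_l$ has mean at least $1/4$ over $\omega$.
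Fatou's lemma applied to $1-\pi_l$ shows that $\limsup_l\pi_l$ also has mean at
least $1/4$. So $\limsup_l\pi_l(\omega)\ge1/4$ for some $\omega$, and this
$P_\omega$ has the required property.
\end{proof}

\subsection{Analysis of the Plain Algorithm with General Step-sizes}

\begin{proof}[Proof of the lower bounds in Theorems \ref{thm2} and \ref{thm4}]
Given $\eta_1,\ldots,\eta_T$, put $\lambda=1/(1+S_T)$. Let $u$ maximize the
function $F$ of \eqref{F} on $[0,s_0]$, and let $\alpha=1-(b+1)u$, so that
$\tilde s=u+\delta\alpha$. Take the law of $X$ with the single block given by
$d$, $n$, $I$ and $a$ in \eqref{block}, with $N=0$. For a small fixed $\tau$,
Assumptions \ref{a2} and \ref{a3} hold as before, and \eqref{eig} gives
$\lambda\lesssim k_ic_i\le\lambda/2$ on $I$.

We define the response differently. Let $\varepsilon$ be $a^{-2/q}$ times an
independent symmetric sign in the alternative of probability $a^2$, and zero
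otherwise. Then $\bE|\varepsilon|^q=1$, and $\varepsilon$ is symmetric given $X$.
Let $\beta^*$ be the multiple of $e_{n+1}$ for which $g^*$, respectively
$g^\dag$, equals $e_{n+1}$, and define $Y$ by \eqref{model}.

For $i\in I$ and every $k$ we have $\Pi_k^T(k_ic_i)\ge1-S_Tk_ic_i\ge1/2$. So the
squared bias is $\gtrsim\lambda^{2r}$. The vector $D_k$ is $\varepsilon_kz_k$
plus a function of $x_k$ and the past, whence
$\bE\|AD_k\|_2^2\ge\bE[\varepsilon^2\|AZ\|_2^2]$ for bounded $A$. Moreover,
\[
\bE\Bigl[\varepsilon^2\sum_{i\in I}\ip Z{e_i}^2\Bigr]
=a^{-\delta}\sum_{i\in I}\frac{k_ia}d\asymp a^{-\delta}d\lambda
\asymp\lambda^{1-\tilde s}.
\]
Again let $\iota=1$ for prediction and $\iota=0$ for estimation. By \eqref{dec}
and $\sum_k\eta_k^2\ge\max\{\eta_1^2,S_T^2/T\}$, the worst-case expected error is
at least a multiple of
\begin{gather}\label{plain}
(1+S_T)^{-2r}+(1+S_T)^{-(1+\iota-\tilde s)}\max\{\eta_1^2,\,S_T^2/T\}.
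\end{gather}
In the online setting, the constants below may depend on the step-size sequence.

\emph{Estimation.} If $S_T\le1$, then \eqref{plain} is bounded below by a
constant. Otherwise it is $\gtrsim S_T^{-\nu}+S_T^{1+\tilde s}/T$, with $\nu$ as
in Theorem \ref{thm4}. Comparing $S_T$ with $T^{1/(\nu+1+\tilde s)}$ gives the
lower bound $T^{-\nu/(\nu+1+\tilde s)}$. In the online setting with $q=2$ we have
$\nu=0$, so this bound is a constant.

\emph{Prediction.} Suppose that one sequence of step-sizes has worst-case error
$O(t^{-\gamma})$, where we may assume $0<\gamma<1$. The subclass contains the law
with $X=\xi_1e_1$, $\beta^*=0$, and $\varepsilon$ an independent symmetric sign.
For this law put $v_t=\bE\,\cE(\hat\beta_t)$ and $\chi_t=k_1\eta_t$. Then
\[
v_{t+1}=(1-\chi_t)^2v_t+\chi_t^2\ge v_t-2v_t^2+\chi_t^2/2 .
\]
Summing over $T\le t<2T$ gives
$\sum\chi_t^2\lesssim T^{-\gamma}+T^{1-2\gamma}\lesssim T^{1-2\gamma}$. By the
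Cauchy--Schwarz inequality, $\sum\chi_t\lesssim T^{1-\gamma}$ on this range.
Summing over dyadic ranges gives $S_T\lesssim T^{1-\gamma}$. With
$\nu=\min\{2r,2-\tilde s\}$, the bound \eqref{plain} now yields
$T^{-\gamma}\gtrsim T^{-\nu(1-\gamma)}$. Hence $\gamma\le\nu/(\nu+1)$.
\end{proof}

\appendix
\section{Appendix: A Concentration Lemma}

The following lemma is a standard truncation argument. It is used only for the
rough slopes in Theorem \ref{thm1}.

\begin{lem}\label{lem:iso}
Let $R=16\cM\max\{1,\bE H_\lambda\}$ and $x=T/(100R)$. With probability at least
$1-Rx/(e^x-x-1)$, we have $\hat L+\lambda I\succeq\frac12(L+\lambda I)$.
\end{lem}

\begin{proof}
We use the matrix Bernstein inequality of \cite{HKZ} in the following form. Let
$\Gamma_1,\ldots,\Gamma_T$ be i.i.d.\ centered symmetric matrices with
$\Gamma_t\preceq I$, $\bE\Gamma_t^2\preceq RI$ and $\Tr\,\bE\Gamma_t^2\le R^2$.
Then for $x>0$,
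\[
\bP\Bigl(\lambda_{\max}\Bigl(\frac1T\sum_t\Gamma_t\Bigr)>
\sqrt{\frac{2Rx}T}+\frac x{3T}\Bigr)\le\frac{Rx}{e^x-x-1}.
\]
Compression to a subspace preserves the hypotheses. By taking an increasing
sequence of finite-dimensional subspaces, the inequality therefore extends to
operators on $L^2(\mathcal T)$.

Put $A=L(L+\lambda I)^{-1}$ and
$v=(L+\lambda I)^{-1/2}Z\,\mathbf 1_{\{H_\lambda\le R\}}$, and let $v_t$ be the
copies of $v$ in the sample. Markov's inequality gives
$\bP(H_\lambda>R)\le1/(16\cM)$. Assumption \ref{a3} and the Cauchy--Schwarz
inequality then give
\[
\tfrac34A\preceq\bE[v\otimes v]\preceq A\preceq I .
\]
The operators $\Gamma_t=\bE[v\otimes v]-v_t\otimes v_t$ satisfy the hypotheses
above, because $\bE\Gamma_t^2\preceq RA$ and $\Tr A=\bE H_\lambda\le R$. For our
$x$, the deviation level is less than $1/4$. Hence, with the stated probability,
\begin{align*}
(L+\lambda I)^{-1/2}(\hat L+\lambda I)(L+\lambda I)^{-1/2}
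&\succeq\frac1T\sum_tv_t\otimes v_t+I-A\\
&\succeq\tfrac34A-\tfrac14I+I-A\succeq\tfrac12I .\qedhere
\end{align*}
\end{proof}

\end{document}
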